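# R-SUPERLINEAR CONVERGENCE IN FUNCTION SPACE OF A SHIFTED POINTWISE SYMMETRIC RANK-ONE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise SR1 method for unconstrained optimal control problems with $N$ states, with the usual skipping rule replaced by a shift proportional to the step. We assume Lipschitz second derivatives, the second order sufficient condition, a good initial iterate, and a bounded initial matrix that dominates the Hessian of the Hamiltonian. We prove that the error in the uniform norm is at most $\exp(-ck^{1+\alpha})$, where $\alpha>0$ depends only on $N$. No linear independence of the steps is assumed. For linear-quadratic problems the shift can be omitted, and on a fine Euler mesh with $m$ stages the iteration terminates in $O(\log^{2N}m)$ steps. Examples show that $\alpha$ cannot exceed $1/N$ and that of order $\log^N m$ steps can be necessary.

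**Key words.** SR1 update, pointwise quasi-Newton method, optimal control, superlinear convergence, finite termination

**AMS subject classifications.** 49M15, 65J15, 65K10, 90C53

## 1. Introduction.

A pointwise quasi-Newton method for an optimal control problem keeps one small matrix for each instant of time and updates all of them at every iteration. We ask how fast the pointwise symmetric rank-one (SR1) method converges in function space when nothing is assumed about the directions of its steps.

The problem is

$$\text{minimize }\int_0^T L(x,u,t)\,dt\quad\text{subject to}\quad \dot x=f(x,u,t),\quad x(0)=x^0, \tag{1.1}$$

with $x(t)\in\mathbb R^N$ and $u(t)\in\mathbb R^M$. Put $d=N+M$, $w=(x,u)$, $z=(w,p)$, $H=L+p^Tf$, and $A(z)=H_{ww}(z)$. We suppress the argument $t$. Pointwise statements hold for almost every $t$, and $|\cdot|$ is the Euclidean or spectral norm. The necessary conditions are

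$$\dot x=f(w),\qquad(-\dot p,0)=\nabla_wH(w,p),\qquad x(0)=x^0,\quad p(T)=0. \tag{1.2}$$

**Assumption 1.1.** *The system (1.2) has a solution $z^*\in L^\infty$. In a tube of fixed radius about $z^*$, the functions $f$, $L$ and their first and second derivatives in $w$ are measurable in $t$, bounded, and Lipschitz continuous in $w$ uniformly in $t$. We let $\gamma$ be a Lipschitz constant of $A$ in this tube. There is $\lambda>0$ such that $A^*=A(z^*)$ satisfies $A^*_{uu}\succeq2\lambda I$ and*

$$\int_0^Tv^TA^*v\,dt\ge2\lambda\int_0^T|v|^2dt$$

*for all $v=(v_x,v_u)\in L^2$ with $\dot v_x=f_w(w^*)v$ and $v_x(0)=0$.*

Given $z_c\in L^\infty$ and a measurable symmetric $d\times d$ matrix function $B_c$, the next iterate solves the linear boundary value problem

$$\dot x_+=f(w_c)+f_w(w_c)s,\qquad(-\dot p_+,0)=\nabla_wH(w_c,p_+)+B_cs, \tag{1.3}$$

where $s=w_+-w_c$, $x_+(0)=x^0$, and $p_+(T)=0$. The secant vector is

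$$y=\nabla_wH(w_+,p_c)-\nabla_wH(w_c,p_c).$$

At each $t$ define

$$\operatorname{SR1}(B)=B+\frac{(y-Bs)(y-Bs)^T}{(y-Bs)^Ts},$$

with $\operatorname{SR1}(B)=B$ if $y=Bs$. Kelley, Sachs, and Watson [11] and Kelley and Sachs [10] take $B_+=\operatorname{SR1}(B_c)$ at those $t$ where

$$|s^T(y-B_cs)|\ge\sigma|s|\,|y-B_cs| \tag{1.4}$$

for a fixed $\sigma\in(0,1)$, and skip the update elsewhere.

Skipping can make the convergence exactly linear (§ 4.2), so a general superlinear result needs another safeguard. We use

$$B_+=\operatorname{SR1}(B_c+\chi I)+\chi I,\qquad \chi(t)=\mu|z_+(t)-z_c(t)|, \tag{1.5}$$

with a constant $\mu\ge\gamma$. Corrections that keep the matrix above the Hessian come from the finite-dimensional methods of [13], [15], and the additive form comes from [14]. For a linear-quadratic problem $\gamma=0$, and (1.5) with $\mu=0$ is the plain pointwise SR1 update.

The pointwise updates analyzed in [9], [11] converge superlinearly in a weakened sense, in which successive errors are measured in different norms. The rate theorem of [11] does not cover SR1. Kelley and Sachs [10] prove local linear convergence of SR1 in finite dimensions under a form of the uniform linear independence condition of [2]. For the pointwise method they obtain estimates for a single step.

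Related block updates are studied in [6], [7], [8]. The analysis in [7] assumes uniform linear independence in every block. The rates in [5], [12], [14], [15] avoid that assumption, but they deteriorate with the number of unknowns. The Hilbert space theory of superlinear convergence for low-rank updates [4] assumes a compact initial error, which excludes any pointwise error in $H_{uu}$.

Our main result, Theorem 2.5, says that under Assumption 1.1 the iteration (1.3), (1.5) satisfies

$$\|z_k-z^*\|_\infty\le\exp(-ck^{1+\alpha}),\qquad\alpha=\frac1{2^{2N+1}-2}, \tag{1.6}$$

if $z_0$ is near $z^*$ and $A(z_0)\preceq B_0\preceq bI$. The matrix $B_0$ need not be accurate: $B_0=bI$ with $b$ large will do. We know of no earlier superlinear rate in the uniform norm for a pointwise update applied to (1.1). The rate is asymptotically faster than the worst case of any method that works in the span of its gradients (§ 4.3).

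The difficulty is that each $t$ needs only about $d$ significant updates, while there are infinitely many $t$, and different points may wait arbitrarily long for their turn. What limits the waiting is the differential equation. On an interval where little is being updated, the error nearly solves a linear system of dimension $2N$. We exploit this by repeated bisection of $[0,T]$.

In § 2 we prove (1.6). We also obtain this rate for the skipping method along convergent runs in which the matrices stay accurate and skipping eventually stops. In § 3 we prove termination in polylogarithmically many steps for discrete linear-quadratic problems. Lower bounds of the same form are in § 4. The exponents in the upper and lower bounds do not match, and we leave their exact values open.

## 2. Basic Lemmas and Convergence Results.

Assumption 1.1 holds throughout this section. We write

$$e=z-z^*=(v,\pi),\qquad E=B-A^*,$$

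where $v=w-w^*$ and $\pi=p-p^*$. Constants denoted by $C$ may depend on the problem, on $b$, and on $\mu$.

### 2.1. Stability.

The first lemma is a standard consequence of coercivity. It bounds the growth of the error but does not assert a contraction.

**Lemma 2.1.** *Given $b>0$, there are $\epsilon_0>0$ and $C_0\ge1$ with the following property. If $\|e_c\|_\infty\le\epsilon_0$ and*

$$A(z_c)-\tfrac\lambda2I\preceq B_c\preceq bI,$$

*then $(B_c)_{uu}\succeq\lambda I$, the system (1.3) has a unique solution, and $\|e_+\|_\infty\le C_0\|e_c\|_\infty$.*

*Proof.* For small $\epsilon_0$, the two inequalities of Assumption 1.1 hold with $3\lambda/2$ in place of $2\lambda$ when $A^*$ and $f_w(w^*)$ are replaced by $A(z_c)$ and $f_w(w_c)$. They therefore hold for $B_c$ with constant $\lambda$. So (1.3) is the optimality system of a strongly convex linear-quadratic problem and has a unique solution.

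Subtracting (1.2) gives

$$\dot v_{+,x}=f_w(w_c)v_++\rho_1,\qquad(-\dot\pi_+,0)=B_cv_++f_w(w_c)^T\pi_++\rho_2,$$

with homogeneous boundary conditions and $\|\rho_i\|_\infty\le C\|e_c\|_\infty$. Coercivity bounds $v_+$ in $L^2$ by $C\|e_c\|_\infty$. The differential equations then give such a bound for $v_{+,x}$ and $\pi_+$ in $L^\infty$. Solving the algebraic row for $v_{+,u}$ completes the proof. □

The next lemma shows that the update nearly preserves old secant equations. It plays the role of [10, Lemma 2.3].

**Lemma 2.2.** *Let $\mu\ge\gamma$ and $B_0\succeq A(z_0)$. Suppose that $\|e_j\|_\infty\le\epsilon$ for $0\le j\le k$, with $\epsilon$ sufficiently small. Then the updates (1.5) are defined and*

$$A(z_k)\preceq B_k\preceq B_0+4\mu k\epsilon I. \tag{2.1}$$

*If also $B_k\preceq bI$, then*

$$|E_ks_j|\le Ck^{1/2}\epsilon^{3/2}\qquad(j<k). \tag{2.2}$$

*Proof.* We have $y_j=\bar A_js_j$, where $\bar A_j=\int_0^1A(w_j+\theta s_j,p_j)\,d\theta$. This matrix is within $\chi_j\le2\mu\epsilon$ of both $A(z_j)$ and $A(z_{j+1})$.

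Suppose that $B_j\succeq A(z_j)$, so that $S=B_j+\chi_jI-\bar A_j\succeq0$. Then $s_j^TSs_j=0$ only if $Ss_j=0$, and $\hat B_j=\operatorname{SR1}(B_j+\chi_jI)$ is defined. If $Ss_j\neq0$, then

$$\hat B_j-\bar A_j=S-\frac{Ss_js_j^TS}{s_j^TSs_j}.$$

In either case $0\preceq\hat B_j-\bar A_j\preceq S$ and $\hat B_js_j=\bar A_js_j$. Hence $A(z_{j+1})\preceq B_{j+1}\preceq B_j+2\chi_jI$, and (2.1) follows by induction.

For $j<k$ the same inequalities give

$$0\preceq B_k-A(z_k)\preceq\hat B_j-\bar A_j+Ck\epsilon I.$$

Therefore $s_j^T(B_k-A(z_k))s_j\le Ck\epsilon^3$. A positive semidefinite matrix $S'$ satisfies $|S's|^2\le|S'|\,s^TS's$. Together with $|A(z_k)-A^*|\le\gamma\epsilon$, this proves (2.2). □

### 2.2. A Substitute for Uniform Linear Independence.

This subsection contains the central estimate, which does not refer to the iteration. We write $\|\cdot\|_J$ for the norm of $L^2(J;\mathbb R^d)$.

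Let $J_0$ be a compact interval. Let $P_1(t)\succeq\dots\succeq P_{K+1}(t)$ be measurable orthogonal projections of $\mathbb R^d$, and put

$$R_k=\{t\mid P_{k+1}(t)\ne P_k(t)\}.$$

Each $t$ lies in at most $d$ of these sets.

We call $g_1,\dots,g_K\in L^2(J_0;\mathbb R^d)$ **$(D,X)$-admissible** if there is a subspace $\mathcal U\subset L^2(J_0;\mathbb R^d)$ of dimension at most $D$ such that, with $\eta=e^{-4X}$, the following hold for every $k$.

- **(A1)** $\|g_k\|_{J_0}=1$ and $\|P_kg_k\|_{J_0}\ge e^{-X}$.
- **(A2)** $\|P_kg_k\|_{J_0\setminus R_k}\le\eta$.
- **(A3)** For each $\tau\in J_0$ there is $h_{k,\tau}\in\mathcal U$ such that, for all intervals $J$ with $\tau\in J\subset J_0$,
$$\|g_k-h_{k,\tau}\|_J\le\frac{|J|}{4|J_0|}\|P_kg_k\|_J+\eta.$$

Passing to a subsequence, with the corresponding projections, preserves these conditions, because it only enlarges the sets $R_k$.

As is common in quasi-Newton theory [1], we use determinants as potentials. If $Q'\preceq Q$ are positive definite quadratic forms and $Q'(h)\le Q(h)/\omega$ for some $h\ne0$, then

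$$\det Q'\le\omega^{-1}\det Q. \tag{2.3}$$

Indeed, all eigenvalues of $Q'$ relative to $Q$ are at most $1$, and one is at most $1/\omega$.

**Lemma 2.3.** *Let $D\ge1$ and $\beta_D=(2^D-2)/(2^D-1)$. There are $C_D$ and $X_D$, depending only on $D$ and $d$, such that every $(D,X)$-admissible sequence with $X\ge X_D$ has length at most $C_DX^{\beta_D}$.*

*Proof.* Let $K_D(X)$ be the supremum of the lengths. For $X\ge1$, (A1) and (A3) give

$$\tfrac12\le\|h_{k,\tau}\|_{J_0}\le\tfrac32. \tag{2.4}$$

In particular $K_0(X)=0$. We shall prove that

$$K_D(X)\le C\frac Xn+Cn^2K_{D-1}\Big(\frac X{5n}\Big) \tag{2.5}$$

whenever the integer $n$ and the ratio $X/n$ are sufficiently large. In this proof $C$ depends only on $D$ and $d$.

Write $a_k(J)=\|P_kg_k\|_J$ and $Y=X/(5n)$. The intervals of level $i$ are those obtained from $J_0$ by $i$ bisections. To level $i$ we attach the threshold

$$\theta_i=e^{-X-iX/n},\qquad0\le i\le n.$$

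Note that $\eta\le2^{-n-1}\theta_n$. Determinants of forms on $\mathcal U$ are taken relative to $\|\cdot\|_{J_0}^2$.

*Step 1. If $J$ has level $n$, then at most $CX/n$ indices satisfy $a_k(J)\ge\theta_n$.*

Put $\omega=4^{n/(d+1)}$ and

$$Q_k(h)=\int_J\omega^{\operatorname{rank}P_k}|P_kh|^2dt+\frac{\theta_n^2}\omega\|h\|_{J_0}^2.$$

These forms decrease with $k$. Suppose that $a=a_k(J)\ge\theta_n$, and take $h=h_{k,\tau}$ with $\tau\in J$. By (A3), $\|g_k-h\|_J\le2^{-n}a$. Hence $Q_k(h)\ge a^2/4$ and, by (A2),

$$\|P_kh\|_{J\setminus R_k}\le2^{1-n}a.$$

On $R_k$ the rank drops, so the integrand falls by at least the factor $\omega$. Using (2.4) for the last term of $Q_{k+1}$, we get

$$Q_{k+1}(h)\le\frac{Q_k(h)}\omega+\omega^d4^{1-n}a^2+\frac{9a^2}{4\omega}\le\frac{26}\omega Q_k(h).$$

All eigenvalues of all $Q_k$ lie in $[\theta_n^2/\omega,\,2\omega^d]$, and the ratio of these endpoints is at most $e^{7X}$. By (2.3) the number of such indices is at most $7DX/\log(\omega/26)\le CX/n$.

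*Step 2. If $J$ has level $i\ge1$ and $a_{k^*}(J)<\theta_i$, then at most $CnK_{D-1}(Y)$ indices $k\ge k^*$ satisfy $a_k(J)\ge\theta_{i-1}/2$.*

Write $\theta=\theta_i$, so that $\theta_{i-1}=e^{5Y}\theta$. Fix $\tau_0\in J$ and normalize $h_{k^*,\tau_0}$ to a unit vector $h^*\in\mathcal U$. By (A3) and (2.4),

$$\|P_kh^*\|_J\le3\theta\qquad(k\ge k^*). \tag{2.6}$$

Divide the indices to be counted into consecutive groups. A group that begins with $k_0$ continues as long as

$$a_k(J)\ge e^{-Y}\|P_{k_0}g_k\|_J. \tag{2.7}$$

The first index that violates (2.7) begins the next group.

To bound the number of groups, put $Q'_k(h)=\|P_kh\|_J^2+\theta^2\|h\|_{J_0}^2$. Let $k$ begin the group after that of $k_0$, and let $a=a_k(J)$ and $h=h_{k,\tau_0}$. Then $\|g_k-h\|_J\le a/2$ and $\theta\le a$, so

$$Q'_k(h)\le5a^2,\qquad Q'_{k_0}(h)\ge e^{2Y}a^2/4.$$

For large $Y$, (2.3) gives $\det Q'_k\le e^{-Y}\det Q'_{k_0}$. The eigenvalues of these forms lie in $[e^{-4X},2]$. There are therefore at most $1+D(4X+1)/Y\le Cn$ groups.

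Now fix a group with first index $k_0$. For $k$ in the group put

$$b_k=\|P_{k_0}g_k\|_J\ge e^{5Y}\theta/2,\qquad\tilde g_k=P_{k_0}g_k|_J/b_k,$$

and let

$$\tilde{\mathcal U}=\{P_{k_0}h|_J\mid h\in\mathcal U,\ h\perp h^*\}.$$

We claim that the $\tilde g_k$ are $(D-1,Y)$-admissible on $J$. Condition (A1) is (2.7), and (A2) holds because $\eta/b_k\le e^{-4Y}$.

For (A3), write $h_{k,\tau}=h'+ch^*$ with $h'\perp h^*$ and $|c|\le3/2$. If $\tau\in J'\subset J$, then (A3) and (2.6) give

$$\|\tilde g_k-P_{k_0}h'/b_k\|_{J'}\le\frac{|J'|}{4|J|}\|P_k\tilde g_k\|_{J'}+\frac{\eta+9\theta/2}{b_k}.$$

The last term is at most $10e^{-5Y}\le e^{-4Y}$. This proves the claim, so each group has at most $K_{D-1}(Y)$ members.

*Step 3. Proof of (2.5).*

For $J$ of level $i$, let $k(J)$ be the first index with $a_k(J)<\theta_i$, or $K+1$ if there is none. By (A1), $k(J_0)=K+1$. By Step 1, $k(J)\le1+CX/n$ at level $n$.

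Let $J$ have level $i-1$ and halves $J'$, $J''$. If

$$\max\{k(J'),k(J'')\}\le k<k(J),$$

then $a_k(J)\ge\theta_{i-1}$. So one of $a_k(J')$, $a_k(J'')$ is at least $\theta_{i-1}/2$. Step 2 applies to both halves and gives

$$k(J)\le\max\{k(J'),k(J'')\}+CnK_{D-1}(Y).$$

The first term is a maximum and not a sum, so iterating over the $n$ levels yields (2.5).

For $D=1$, take $n=\lfloor X/X'\rfloor$ with $X'$ a large constant. Since $K_0=0$, (2.5) gives $K_1(X)\le C$. For $D\ge2$, take $n=\lfloor X^{1-\beta_D}\rfloor$. Since $\beta_D(3-\beta_{D-1})=2$, induction bounds both terms of (2.5) by $CX^{\beta_D}$. □

### 2.3. Convergence Results.

From now on

$$\beta=\beta_{2N+1}=\frac1{1+\alpha},\qquad\kappa=\frac1{24(d+2)}.$$

The next lemma makes no use of the form of the update.

**Lemma 2.4.** *Given $b>0$, there is $C_*$ such that the following holds for all sufficiently small $\epsilon$. Let*

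$$K=K(\epsilon)=\lceil C_*(\log1/\epsilon)^\beta\rceil.$$

*Let $z_0,\dots,z_K$ satisfy (1.3), with $\|e_k\|_\infty\le\epsilon$, $|B_k|\le b$, $(B_k)_{uu}\succeq\lambda I$, and*

$$|E_ks_j|\le\epsilon^{4/3}\qquad(0\le j<k<K). \tag{2.8}$$

*Then $\|e_k\|_\infty\le\epsilon^{1+\kappa}$ for some $k$ with $1\le k\le K$.*

*Proof.* We take $\epsilon$ so small that $K\le\log(1/\epsilon)$. The constants below are independent of $C_*$. Put $\zeta=\epsilon^{1/(3d+6)}$ and $\eta_0=K\zeta\epsilon$.

*The projections.* We select steps by a threshold test similar to that of [3]. At each $t$ let $V_0=\{0\}$, and let $P_k$ be the orthogonal projection onto $V_k^\perp$. Set

$$V_{k+1}=\begin{cases}V_k+\operatorname{span}\{s_k\}&\text{if }|P_ks_k|>\zeta\epsilon,\\ V_k&\text{otherwise.}\end{cases}$$

Then $|P_ks_j|\le\zeta\epsilon$ for $j<k$, and hence

$$|P_k(v_k-v_0)|\le\eta_0. \tag{2.9}$$

Consider the matrix whose columns are the selected vectors $s_j/\epsilon$ with $j<k$. Its norm is at most $2\sqrt d$. The product of its singular values equals the product of the Gram–Schmidt lengths of its columns, which is at least $\zeta^d$. Its smallest singular value is therefore at least $\zeta^d/C$. By (2.8),

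$$|E_k(I-P_k)|\le C\epsilon^{1/3}\zeta^{-d}\le\zeta. \tag{2.10}$$

In particular, $r_k=E_ks_k$ satisfies $|r_k|\le C|P_ks_k|+2\zeta\epsilon$.

*The error equations.* Taylor expansion of (1.3) gives, with $f_w^*=f_w(w^*)$,

$$\dot v_{k+1,x}=f_w^*v_{k+1}+O(\epsilon^2),$$
$$(-\dot\pi_{k+1},0)=A^*v_{k+1}+(f_w^*)^T\pi_{k+1}+r_k+O(\epsilon^2).$$

Let $q=(v_x,\pi)\in\mathbb R^{2N}$ and $\Lambda=\operatorname{diag}(0,(A^*_{uu})^{-1})$. Solving the algebraic row for $v_{k+1,u}$, we obtain

$$v_{k+1}=Gq_{k+1}-\Lambda r_k+O(\epsilon^2), \tag{2.11}$$
$$\dot q_{k+1}=\mathcal Hq_{k+1}+O(|r_k|+\epsilon^2). \tag{2.12}$$

Here $G$ and $\mathcal H$ are bounded matrix functions that depend only on the problem. By coercivity, $\dot q=\mathcal Hq$ has no nonzero solution with $v_x(0)=0$ and $\pi(T)=0$. The boundary value problem thus has a bounded Green's function, and

$$\|q_{k+1}\|_\infty\le C(\|r_k\|_{L^1}+\epsilon^2). \tag{2.13}$$

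The matrix $W_k=I+\Lambda E_k$ is block triangular, with diagonal blocks $I$ and $(A^*_{uu})^{-1}(B_k)_{uu}$. It is therefore bounded and has a bounded inverse. Define

$$g_k=Gq_{k+1}-v_0.$$

By (2.11),

$$g_k=W_ks_k+(v_k-v_0)+O(\epsilon^2).$$

By (2.10), $W_k^{\pm1}(I-P_k)=(I-P_k)+O(\zeta)$, and so

$$P_kW_k^{\pm1}=P_kW_k^{\pm1}P_k+O(\zeta).$$

Together with (2.9), this yields

$$|P_kg_k|\le C(|P_ks_k|+\eta_0),\qquad|P_ks_k|\le C(|P_kg_k|+\eta_0).$$

Consequently

$$|P_kg_k|\le C\eta_0\ \text{ off }R_k,\qquad|r_k|\le C(|P_kg_k|+\eta_0)\ \text{ everywhere}. \tag{2.14}$$

*Admissibility.* Let $\Phi$ be a fundamental matrix of $\dot q=\mathcal Hq$. Let $\mathcal U$ be spanned by $v_0$ and the columns of $G\Phi$, so that $\dim\mathcal U\le2N+1$. Put

$$h_{k,\tau}=G\Phi\,\Phi(\tau)^{-1}q_{k+1}(\tau)-v_0\in\mathcal U.$$

Variation of constants in (2.12), together with (2.14), shows that for every interval $J\ni\tau$

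$$\|g_k-h_{k,\tau}\|_J\le C_1|J|\,\|P_kg_k\|_J+C\eta_0. \tag{2.15}$$

Partition $[0,T]$ into a fixed number of intervals $J_0$ with $C_1|J_0|\le1/4$. Call $k$ *large on* $J_0$ if

$$\|P_kg_k\|_{J_0}\ge\zeta^{1/7}\epsilon.$$

Define $X$ by $e^{-X}=\zeta^{1/6}$. For such $k$ we have $\zeta^{1/7}\epsilon\le\|g_k\|_{J_0}\le C\epsilon$. For small $\epsilon$,

$$\zeta^{1/7}/C\ge e^{-X},\qquad C\eta_0/(\zeta^{1/7}\epsilon)=CK\zeta^{6/7}\le e^{-4X}.$$

By (2.14) and (2.15), the functions $g_k/\|g_k\|_{J_0}$ with $k$ large on $J_0$ are $(2N+1,X)$-admissible. Lemma 2.3 shows that at most $C_2(\log1/\epsilon)^\beta$ indices are large on some $J_0$.

*The uniform estimate.* Take $C_*=(d+1)(C_2+1)$. Then there are $d+1$ consecutive indices $l,\dots,l+d<K$, none of which is large on any $J_0$. By (2.13) and (2.14),

$$\|q_{k+1}\|_\infty\le C\zeta^{1/7}\epsilon\qquad(l\le k\le l+d).$$

Fix $t$. At least one of these indices $j$ has $t\notin R_j$. Then $r_j(t)=O(\zeta\epsilon)$, and (2.11) gives $v_{j+1}(t)=O(\zeta^{1/7}\epsilon)$. We may rewrite (2.11) as

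$$W_kv_{k+1}=Gq_{k+1}+\Lambda E_kv_k+O(\epsilon^2).$$

This carries the bound through the remaining indices, of which there are at most $d$. Hence

$$\|e_{l+d+1}\|_\infty\le C\zeta^{1/7}\epsilon\le\zeta^{1/8}\epsilon=\epsilon^{1+\kappa}.\qquad\square$$

Since $\beta<1$, the error cannot grow much in $K(\epsilon)$ steps. Lemma 2.4 therefore supplies convergence as well as the rate.

**Theorem 2.5.** *Let Assumption 1.1 hold, and let $b>0$ and $\mu\ge\gamma$. There are $\delta_0,c>0$ such that, if*

$$\|z_0-z^*\|_\infty\le\delta_0\qquad\text{and}\qquad A(z_0)\preceq B_0\preceq bI,$$

*then the iteration (1.3), (1.5) is well defined, the matrices $B_k$ are uniformly bounded, and*

$$\|z_k-z^*\|_\infty\le\exp(-ck^{1+\alpha})\quad\text{for all }k\ge0,\qquad\alpha=\frac1{2^{2N+1}-2}.$$

*Proof.* We apply the lemmas with a bound $b'\ge b+1$ that also bounds $|A|$ in the tube. Put

$$\delta_i=\delta_0^{(1+\kappa/4)^i},\qquad\varepsilon_i=\delta_i^{1-\kappa/2},\qquad K_i=K(\varepsilon_i).$$

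Then $\varepsilon_i^{1+\kappa}\le\delta_{i+1}$. Since $K(\epsilon)=o(\log1/\epsilon)$, we can choose $\delta_0$ so small that every $\varepsilon_i$ is small enough for the lemmas and

$$C_0^{K_i}\delta_i\le\varepsilon_i,\qquad CK_i^{1/2}\varepsilon_i^{3/2}\le\varepsilon_i^{4/3},\qquad4\mu\sum_iK_i\varepsilon_i\le1,$$

where $C$ is the constant in (2.2).

Suppose that we have reached an index $k_i$ with $\|e_{k_i}\|_\infty\le\delta_i$ and

$$A(z_{k_i})\preceq B_{k_i}\preceq\Big(b+4\mu\sum_{j<i}K_j\varepsilon_j\Big)I.$$

This is true for $k_0=0$. Applying Lemmas 2.1 and 2.2 alternately shows that the next $K_i$ iterates exist and have errors at most $\varepsilon_i$. It also shows that the matrices satisfy the hypotheses of Lemma 2.4, with indices counted from $k_i$. That lemma gives $k_{i+1}\in(k_i,k_i+K_i]$ with $\|e_{k_{i+1}}\|_\infty\le\delta_{i+1}$, and (2.1) gives the required bounds on $B_{k_{i+1}}$.

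Now let $k_i\le k<k_{i+1}$. The numbers $(\log1/\delta_j)^\beta$ grow geometrically, so

$$k\le\sum_{j\le i}K_j\le C(\log1/\delta_i)^\beta.$$

Therefore

$$\|e_k\|_\infty\le\varepsilon_i\le\delta_i^{1/2}\le\exp\big(-\tfrac12(k/C)^{1/\beta}\big).\qquad\square$$

For a linear-quadratic problem with $\mu=0$, scaling $e_0$ scales every error and leaves every $B_k$ unchanged. In that case any $z_0\in L^\infty$ is allowed, and the bound is multiplied by $\|e_0\|_\infty/\delta_0$.

The same argument gives a conditional result for the method of [10], [11].

**Corollary 2.6.** *Let Assumption 1.1 hold, and suppose that the iteration (1.3) with the skipping rule (1.4) converges to $z^*$ in $L^\infty$. Suppose that, for all large $k$, $\|E_k\|_\infty\le\lambda/4$ and no update is skipped. Then (1.6) holds for some $c>0$ and all large $k$.*

*Proof.* Lemma 2.1 applies for large $k$, so we need only a replacement for (2.2). We use the argument of [2]. On a stretch of iterations with errors at most $\epsilon$, we have $E_{j+1}s_j=O(\epsilon^2)$ and, for $k>j$,

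$$|(y_k-B_ks_k)^Ts_j|=|s_k^T(\bar A_k-B_k)s_j|\le|s_k|\,(|E_ks_j|+C\epsilon^2).$$

By (1.4),

$$|E_{k+1}s_j|\le(1+\sigma^{-1})|E_ks_j|+C\sigma^{-1}\epsilon^2.$$

Since $K(\epsilon)=o(\log1/\epsilon)$, this implies (2.8) for small $\epsilon$. Now repeat the proof of Theorem 2.5, starting from a late iterate. □

## 3. Finite Termination for Discrete Linear-Quadratic Problems.

Consider the Euler discretization of a linear-quadratic problem, with $m$ stages and $h=T/m$:

$$\text{minimize }h\sum_{i=0}^{m-1}\big(\tfrac12w_i^TA_iw_i+c_i^Tw_i\big),\qquad x_{i+1}=x_i+h(F_iw_i+f_i), \tag{3.1}$$

with $x_0$ given. The iteration replaces $A_i$ by $B_{k,i}$ in the Newton system and applies the plain SR1 update at every stage. The first subscript is now the iteration and the second is the stage.

**Assumption 3.1.** *The objective of (3.1) is strictly convex on the feasible set. For all $i$ we have $(A_i)_{uu}\succeq\lambda I$, $|A_i|\le b$, $|F_i|\le b$, and $A_i\preceq B_{0,i}\preceq bI$.*

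Put $E_{k,i}=B_{k,i}-A_i$. As in Lemma 2.2,

$$0\preceq E_{k+1,i}\preceq E_{k,i},\qquad E_{k+1,i}s_{k,i}=0.$$

So the iteration is well defined and the kernels of the $E_{k,i}$ increase with $k$. It follows that

$$r_{k,i}:=E_{k,i}s_{k,i}=E_{k,i}(v_{k+1,i}-v_{0,i}). \tag{3.2}$$

The error $e_{k+1}$ solves

$$v_{i+1,x}=v_{i,x}+hF_iv_i,\qquad\Big(\frac{\pi_i-\pi_{i+1}}h,\,0\Big)=A_iv_i+F_i^T\pi_{i+1}+r_i, \tag{3.3}$$

with $r_i=r_{k,i}$, $v_x=0$ at node $0$, and $\pi=0$ at node $m$.

We say that step $k$ is **active** on a set of stages if $r_{k,i}\ne0$ for some $i$ in the set. Such a step lowers the rank of $E_{k,i}$. Counting ranks alone bounds the number of active steps by $dm$. The bisection argument gives much more.

**Theorem 3.1.** *There is $h_0>0$, depending only on $b$ and $\lambda$, such that if Assumption 3.1 holds and $h\le h_0$, then from any $z_0$ the iteration reaches the exact solution in at most*

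$$d\,\big(2\lceil\log_2m\rceil+1\big)^{2N}+1$$

*steps.*

*Proof.* Consider (3.3) either with $r_i=0$ or with $r_i=E_{k,i}(v_i-v_{0,i})$. In both cases the algebraic row gives $v_{i,u}$ as an affine function of $(v_{i,x},\pi_{i+1})$, whose linear part is bounded in terms of $b$ and $\lambda$. For $h\le h_0$, stage $i$ therefore defines a bijection from $q_i=(v_{i,x},\pi_i)$ to $q_{i+1}$. A solution on a block of consecutive stages is thus determined by its value of $q$ at any one node.

For such a block $J$, let $\mathcal S(J)$ be the $2N$-dimensional space of solutions of (3.3) on $J$ with $r=0$. Restriction to a sub-block is an isomorphism. Let $Z_k(J)$ consist of those members of $\mathcal S(J)$ for which

$$E_{k,i}(v_i-v_{0,i})=0\qquad\text{for all }i\in J.$$

This is an affine subspace or is empty. Put $c_k(J)=2N-\dim Z_k(J)$, with $\dim\emptyset=-1$. Then $c_k(J)$ does not increase when $k$ increases or $J$ shrinks.

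Both $e_{k+1}$ and the members of $Z_k(J)$ solve (3.3) on $J$ with $r_i=E_{k,i}(v_i-v_{0,i})$. So if $e_{k+1}$ has the same $q$ as a member of $Z_k(J)$ at one node, the two agree on $J$, and step $k$ is not active on $J$. This has two consequences.

(a) If $c_k(J)=0$, no step from $k$ on is active on $J$.

(b) If step $k$ is active on $J$ but not on a sub-block $J'$, then $c_k(J')<c_k(J)$. Indeed, $e_{k+1}|_{J'}$ belongs to $Z_k(J')$ but is not the restriction of a member of $Z_k(J)$.

Let $\varphi(n,0)=0$ and $\varphi(n,c)=d(2n+1)^{c-1}$ for $c\ge1$. We claim that if $J$ has at most $2^n$ stages and $c_{k_0}(J)\le c$, then at most $\varphi(n,c)$ steps $k\ge k_0$ are active on $J$.

For $c=0$ this is (a), and for a single stage it is the rank count. Otherwise split $J$ into blocks $J'$, $J''$ of at most $2^{n-1}$ stages and use induction on $n$. Let $k'$ be the first step from $k_0$ on that is active on $J$ but not on $J'$, or $\infty$ if there is none. Define $k''$ likewise, and assume that $k'\le k''$.

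Every step in $[k_0,k'')$ that is active on $J$ is active on $J''$, so there are at most $\varphi(n-1,c)$ of these. By (b), from step $k''$ on both sub-blocks have $c_k\le c-1$. Hence the total is at most

$$\varphi(n-1,c)+2\varphi(n-1,c-1)\le\varphi(n,c),$$

which proves the claim.

Apply the claim to all the stages, with $c=2N+1$. If step $k$ is active nowhere, then $e_{k+1}$ solves the homogeneous optimality system and is zero. □

## 4. Examples.

The examples in §§ 4.1 and 4.2 use the problem

$$\text{minimize }\tfrac12\int_0^1|u|^2dt,\qquad\dot x=u,\quad x(0)=0, \tag{4.1}$$

with $M=N$. Here $z^*=0$, $A^*=\operatorname{diag}(0,I)$, and Assumption 1.1 holds with $\gamma=0$.

### 4.1. Lower Bounds.

Take $\mu=0$ and $E_0\succeq0$. Define

$$Y_k=(x_{k+1}+tp_{k+1},\,p_{k+1}),\qquad S=\begin{pmatrix}I&-tI\\0&-I\end{pmatrix},\qquad\mathcal J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$

Note that $S^2=I$ and $|S|\le2$. As in (3.2), the system (1.3) becomes

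$$\dot Y_k=\mathcal JS^Tr_k,\qquad w_{k+1}=SY_k-(0,r_{k,u}),\qquad r_k=E_k(w_{k+1}-w_0). \tag{4.2}$$

The boundary conditions hold if $Y_k(0)=Y_k(1)=0$.

Let $\Omega(a,a')=(\mathcal J^{-1}a)^Ta'$, a skew form on $\mathbb R^{2N}$. Let $\Pi_l$ be the plane of the coordinates $l$ and $N+l$. These planes are mutually $\Omega$-orthogonal.

We shall construct the paths $Y_k$ first and read off $E_0$ and $w_0$ from them. Fix an interval $J_0$, an integer $n\ge1$, $\Gamma=8\cdot3^n$, and $0<\theta\le\Gamma^{-N-1}$. For $j=\sum_{l=1}^\nu j_ln^{l-1}$ with digits $0\le j_l<n$, put

$$\Xi_\nu(j)=1+4\sum_{l=1}^\nu j_l(2n)^{l-1}\le2(2n)^\nu-1.$$

A **design of order $\nu$** consists of continuous paths

$$Y_k:J_0\to\Pi_1+\dots+\Pi_{N-\nu},\qquad k\ge0,$$

that vanish at the ends of $J_0$, together with nonoverlapping **cells** in $J_0$ of length $3^{-(N-\nu)n}|J_0|$. Each cell has

- a direction $\psi\in\Pi_1+\dots+\Pi_{N-\nu}$,
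- an affine function $\Theta=\Omega(\psi,\cdot)+c$ with $0<c\le1$,
- a number $a>0$ and a starting index $\tau$.

The cell is **alive** for $\tau\le k<\tau+n^\nu$. We require the following.

- **(D1)** $\dot Y_k=0$ off the live cells. Across a live cell, $Y_k$ moves by $\ell_k\psi$ at constant speed, where $\ell_k>0$.
- **(D2)** On a cell, $\Theta(Y_k)=0$ for $k<\tau$, and $\Theta(Y_k)=a$ while the cell is alive.
- **(D3)** $\ell_{\tau+j}/a$ is within a factor $\Gamma^{N-\nu}$ of $\theta^{\Xi_\nu(j)}$.
- **(D4)** For every $k<n^N$ some cell is alive.

**Lemma 4.1.** *There is a design of order $0$ in which every cell has*

$$1\le|\psi|\le N,\qquad\big(\theta^{(2n)^N}/2\big)^N\le a\le2^N.$$

*Proof.* A design of order $N$ is given by $Y_k=0$ and the single cell $J_0$, with $\psi=0$, $c=a=1$, $\tau=0$, and $\ell_j=\theta^{\Xi_N(j)}$. We show how to pass from order $\nu$ to order $\nu-1$. Let

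$$\Pi=\Pi_{N-\nu+1},\qquad\rho_j=\theta^{2j(2n)^{\nu-1}}.$$

Divide each cell into $3^n$ equal parts numbered from $0$. The new cells are the parts $i=1,\dots,3^n-1$. Let $j(i)$ be the exponent of $3$ in $i$, and let part $i$ start at $\tau+j(i)n^{\nu-1}$. The life of the old cell is thus divided into phases $j=0,\dots,n-1$, and part $i$ is alive in phase $j(i)$.

We define vectors $b_i\in\Pi$ with $b_0=b_{3^n}=0$ and otherwise $|b_i|=\rho_{j(i)}a$, working downward from $j=n-1$. Let $i_-<i_+$ be consecutive multiples of $3^{j+1}$ in $[0,3^n]$. There are $n_j=3^{n-j-1}$ such pairs. Write

$$b_{i_+}-b_{i_-}=\Delta\hat e,\qquad\hat e\in\Pi,\quad|\hat e|=1,\quad0\le\Delta\le2\rho_{j+1}a.$$

Exactly two parts between $i_-$ and $i_+$ have $j(i)=j$. Label them $+$ and $-$, and for $k$ in phase $j$ give them the data

$$\psi^\pm=\rho_j\psi\pm\hat e,\qquad\Theta^\pm=\rho_j\Theta\pm\Omega(\hat e,\cdot),\qquad b^\pm=\mp\rho_ja\,\mathcal J^{-1}\hat e,$$
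$$a^\pm=\rho_ja\pm\Omega(\hat e,b_{i_-}),\qquad\ell_k^\pm=\frac12\Big(\frac{\ell_k}{n_j\rho_j}\pm\Delta\Big).$$

Here $b^\pm$ are the vectors $b_i$ of the two parts. On each old cell that is alive, redefine $Y_k$ by (D1), starting from its old value at the left end. Leave $Y_k$ unchanged elsewhere.

Together the two parts move $Y_k$ by $\ell_k\psi/n_j+\Delta\hat e$. So the new path has the old value at the right end of the old cell. In phase $j$ its $\Pi$-component equals $b_i$ on every part with $j(i)>j$. The new and old paths differ by a vector in $\mathbb R\psi+\Pi$, so $\Theta(Y_k)$ is unchanged.

We check (D2) for a new cell with $j(i)=j$.

- For $k<\tau$, both $\Theta(Y_k)$ and the $\Pi$-component vanish, so $\Theta^\pm(Y_k)=0$.
- In the phases before $j$, $\Theta^\pm(Y_k)=\rho_ja\pm\Omega(\hat e,b^\pm)=0$.
- In phase $j$, the $\Pi$-component lies in $b_{i_-}+\mathbb R\hat e$, so $\Theta^\pm(Y_k)=a^\pm$.

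Since $|b_{i_-}|\le\rho_{j+1}a$, we also have

$$\rho_ja/2\le a^\pm\le2\rho_ja. \tag{4.3}$$

For (D3), let $k=\tau+jn^{\nu-1}+j'$ with $0\le j'<n^{\nu-1}$. Then

$$\theta^{\Xi_\nu(k-\tau)}=\rho_j^2\,\theta^{\Xi_{\nu-1}(j')}\ge\rho_j\rho_{j+1}/\theta.$$

The bound on $\theta$ now gives $\ell_k/(n_j\rho_j)\ge2\Delta$. Hence $\ell^\pm_k>0$, and by (4.3) the ratio $\ell_k^\pm/a^\pm$ is within a factor $\Gamma$ of $\ell_k/(a\rho_j^2)$. This is (D3). Condition (D4) holds because every phase has a live part.

The bounds in the lemma follow from (4.3), from $\theta^{(2n)^N}\le\rho_j\le1$ for $j<n$, and from the formula for $\psi^\pm$. □

**Theorem 4.2.** *Let $N\ge1$ and $0<\delta<1$, and apply the pointwise SR1 iteration with $\mu=0$ to (4.1).*

*(i) There are bounded measurable $z_0$, $B_0$ with $\|z_0\|_\infty\le\delta$ and $A^*\preceq B_0\preceq A^*+\delta I$, and a constant $C$, such that*

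$$\|z_k-z^*\|_\infty\ge\exp(-Ck^{1+1/N})\qquad\text{for all }k\ge1.$$

*(ii) For the Euler discretization with $m\ge3^{Nn}$ stages, there are initial data with the same bounds such that $z_k\ne z^*$ for $1\le k\le n^N$.*

*Proof.* For each $n\ge1$, place the design of Lemma 4.1 on $J_0=[2^{-n},2^{1-n}]$, with $\theta=\theta_1^n$. Each cell is alive only at $k=\tau$, and then $\dot Y_\tau=\varsigma\psi$ on it for a constant $\varsigma>0$. By (D3),

$$\varsigma/a\le\Gamma^N\theta\,3^{Nn}2^n\le\delta/(8N^2)$$

for all $n$, if $\theta_1$ is small enough in terms of $N$ and $\delta$. The designs therefore join to form Lipschitz paths $Y_k$ on $[0,1]$ that vanish at both ends.

On each cell put $\phi=S^T\mathcal J^{-1}\psi$. Then

$$\mathcal JS^T\phi=\psi,\qquad\phi^TSY=\Omega(\psi,Y),\qquad\tfrac12\le|\phi|\le2N.$$

Define

$$w_0=-\frac{c\,\phi}{|\phi|^2},\qquad E_0=\frac{\varsigma\,\phi\phi^T}{a-\varsigma|\phi_u|^2}. \tag{4.4}$$

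Set $w_0=0$ and $E_0=0$ off the cells, and let $p_0=0$. Then $0\preceq E_0\preceq\delta I$ and $|w_0|\le2$.

Suppose that $E_k=E_0$ on the cells with $\tau\ge k$ and $E_k=0$ elsewhere, as is true for $k=0$. Let $r_k=\varsigma\phi$ on the cells with $\tau=k$ and $r_k=0$ elsewhere. Define $w_{k+1}$ by the second equation of (4.2). The first equation is (D1).

For the third equation, note that on any cell

$$\phi^T(w_{k+1}-w_0)=\Theta(Y_k)-\phi_u^Tr_{k,u}.$$

By (D2), this equals $0$ if $\tau>k$ and $a-\varsigma|\phi_u|^2$ if $\tau=k$. So (4.2) holds, and by uniqueness $Y_k$ gives the iterate $z_{k+1}$. The update removes the rank-one matrix $E_k$ where $r_k\ne0$ and leaves it unchanged elsewhere. This completes the induction.

For $k<n^N$, (D3), (D4), and Lemma 4.1 show that $Y_k$ moves by at least $\exp(-Cn^{N+1})$ across some cell. Hence $\|z_{k+1}\|_\infty$ has a lower bound of the same form. To obtain (i), take $n=\lceil(k+1)^{1/N}\rceil$, and multiply $z_0$, and with it all the iterates, by $\delta/2$.

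For (ii), define $Y_k$ at the nodes $t_i=ih$ by the same formula as before. The equations (3.3) become

$$Y_{k,i+1}-Y_{k,i}=h\mathcal JS(t_i)^Tr_{k,i},$$
$$w_{k+1,i}=S(t_i)Y_{k,i}-\big(0,\,(r_{k,i})_u-h(r_{k,i})_x\big).$$

Place one design on the first $3^{Nn}$ stages, so that each cell is a single stage. Replace $|\phi_u|^2$ by $\phi_u^T(\phi_u-h\phi_x)$ in (4.4), and take $\theta$ sufficiently small. The same induction shows that $Y_k\ne0$ for $k<n^N$. □

Thus the worst-case r-order in function space is one, the exponent $\alpha$ in Theorem 2.5 cannot exceed $1/N$, and the exponent $2N$ in Theorem 3.1 cannot be lowered below $N$.

### 4.2. The Effect of Skipping.

In (4.1) let $N=2$ and $0<\rho<1$. Take

$$B_0=\operatorname{diag}\Big(0,0,\frac1{1-\rho},\frac1{1+\rho}\Big),\qquad u_0=\delta\big(\sqrt{1+\rho},\sqrt{1-\rho}\big),$$

with $x_0=tu_0$ and $p_0=0$. As long as $B_k=B_0$, we have $u_{k+1}=\operatorname{diag}(\rho,-\rho)u_k$ and

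$$s_k^TE_0s_k=\rho\big((1-\rho)u_{k,1}^2-(1+\rho)u_{k,2}^2\big)=0,\qquad E_0s_k\ne0.$$

So (1.4) fails at every $t$ and every $k$, for any $\sigma>0$. The convergence is exactly linear with factor $\rho$, although the initial data can be arbitrarily accurate. The hypothesis on skipping in Corollary 2.6 therefore cannot be dropped.

### 4.3. Comparison with Low-Rank Updates.

Consider minimizing $\frac12\int_0^1(x^2+u^2)\,dt$ subject to $\dot x=u$ and $x(0)=1$. The solution is $u^*=-\sinh(1-t)/\cosh1$. The $L^2$ gradient at a polynomial control of degree $j$ is a polynomial of degree at most $j+2$.

Suppose that a method starts from $u_0=0$ and keeps each iterate in the span of the earlier gradients. The conjugate gradient method does this, as do the ordinary BFGS and SR1 methods started from a multiple of the identity. Then $u_k$ is a polynomial of degree at most $2k$.

A classical estimate of Bernstein says that if $|g^{(n+1)}|\ge c_0>0$ on $[0,1]$, then the uniform distance from $g$ to the polynomials of degree $n$ is at least $2c_04^{-n-1}/(n+1)!$. Taking $g=u^*$ and $n=2k$ gives

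$$\|u_k-u^*\|_\infty\ge\exp(-Ck\log k)\qquad(k\ge2).$$

By Theorem 2.5, the pointwise iteration is asymptotically faster than this on every problem that satisfies Assumption 1.1, from all initial data that the theorem allows.
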